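# RELAXATION OF BOUNDARY CONTROL PROBLEMS IN $L^p$-SPACES UP TO CRITICAL GROWTH, UNDER TWO-SIDED STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relax Robin boundary control problems for semilinear parabolic equations with two-sided pointwise state constraints and an $L^p$-coercive cost. The boundary nonlinearity may grow like $|w|^{p/\gamma}$ in the control for any $\gamma\ge1$, whereas Arada's relaxation theorem requires $\gamma>N+1$. We assume monotonicity in the state up to a linear term, and the existence of one control whose flux lies in $L^\sigma$, $\sigma>N+1$. If the original problem is feasible, the relaxed problem has a solution, and its value is the limit of the values of the perturbed problems. For $\gamma>1$ Young measures suffice, and calm problems satisfy a qualified Pontryagin principle. For $\gamma=1$ a measure enters the state equation, with a price that is a monotone envelope in the state variable. In that case Arada's relaxed problem may have no solution.

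**Mathematics Subject Classification.** 49J45, 49J20, 49K20.

## 1. Introduction

We study the relaxation of the boundary control problem

$$(P)\qquad \inf\ J(y,v)=\int_QF(\cdot,y)\,dx\,dt+\int_\Sigma G(\cdot,y,v)\,ds\,dt+\int_\Omega L(\cdot,y(T))\,dx,$$

subject to

$$\partial_ty+Ay+\Phi(\cdot,y)=0\ \text{ in }Q,\qquad \partial_{n_A}y+\Psi(\cdot,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\tag{1.1}$$

$$a\le y\le b\ \text{ a.e. in }Q,\tag{1.2}$$

$$v\in V_{ad}=\{v\in L^p(\Sigma)\mid v(s,t)\in K(s,t)\text{ a.e.}\}.$$

Here $Q=\Omega\times\,]0,T[$, $\Sigma=\Gamma\times\,]0,T[$, $1\le p<\infty$, $y_0\in C(\overline\Omega)$, and $a\le b$ belong to $C(\overline Q)$. The multimapping $K$ is measurable, with closed nonempty values in $\mathbb R$. For $0\le\delta<1$, $(P_\delta)$ denotes the problem with bounds $a-\delta$ and $b+\delta$. No convexity in the control is assumed.

Let $G$ grow like $|w|^p$, and $\Psi$ at most like $|w|^{p/\gamma}$. Arada [1] relaxed such problems, with a general constraint $g(y)\in Z$, by means of Roubíček's compactifications [24]. He proved that the relaxed problem has a solution, that its value is $\lim_{\delta\searrow0}\inf(P_\delta)$, that its solutions do not concentrate, and that they satisfy Pontryagin's principle. All of this requires $\gamma>N+1$, which makes the states compact in $C(\overline Q)$. The requirement excludes, in every dimension $N\geq 2$, a control acting linearly with a quadratic cost ($\gamma=2$) or with an $L^1$ cost ($\gamma=1$).

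At the critical value $\gamma=1$, concentrations affect the dynamics. For ordinary differential equations they have been described by DiPerna–Majda measures [10, 12] and by anisotropic parametrized measures [15]. Concentration in time for evolution equations is treated by reparametrization in [16]. Existence results for semilinear equations with a convex control cost and no state constraints can be found in [8, 21]. The formula closest to ours is that of Krömer, Kružík and Zappale [17], where a concentration also selects the cheapest value of a second unknown. In their work no equation couples the two unknowns. We know of no earlier relaxation theorem for $(P)$ with $\gamma\le N+1$.

We treat every $\gamma\ge1$ for the constraint (1.2), under assumptions **A1**–**A3** of Section 2. The data are only measurable in $(s,t)$, and no recession functions are required. The paper addresses the following points.

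- *The state equation.* States may be discontinuous. Section 3 shows that bounded states have quasi-continuous boundary values, which can be integrated against the flux.

- *A correct relaxed problem.* In Sections 4 and 5 we define $(RP)$. Its controls are a Young measure $\pi$ and a signed measure $\mu$. Suppose that a unit of concentrated positive or negative flux, delivered at the state level $r$, has a continuous cost $\kappa^\pm(r)$ in the sense of Proposition 5.1. Then $\mu^+$ and $\mu^-$ have the prices
$$c^+(y)=\min_{y\le r\le b}\kappa^+(r),\qquad c^-(y)=\min_{a\le r\le y}\kappa^-(r).$$
The state constraints therefore enter the relaxed cost.

- *Existence, stability and properness.* The main result is Theorem 6.3. If $(P)$ is feasible, then $(RP)$ has a solution and $\min(RP)=\lim_{\delta\searrow0}\inf(P_\delta)$. For $\gamma>1$ there is no concentration.

- *Optimality conditions.* Section 7 gives a qualified Pontryagin principle for calm problems with differentiable data. It concerns solutions with $\mu=0$, hence all solutions when $\gamma>1$.

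- *Sharpness.* Section 8 shows that the existence theorem of [1] is false for $\gamma=1$.

## 2. Notation and assumptions

The domain $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, with boundary $\Gamma$ of class $C^2$. The operator $Ay=-\sum D_i(a_{ij}D_jy)$ has symmetric, uniformly elliptic coefficients in $C^1(\overline\Omega)$. We write $\mathcal A(y,z)=\sum a_{ij}D_iyD_jz$, $X=(s,t)$, and $\operatorname{sat}(r)=\min(r^+,1)$. Integrable functions on $\Sigma$ are identified with measures, and $C$ denotes a generic constant.

We fix finite exponents $q>N/2+1$ and $\sigma>N+1$, a constant $C_0\ge0$, and $M=2+\max(\|a\|_\infty,\|b\|_\infty)$. The assumptions concern only state values $r\in[-M,M]$.

**A1** - $\Phi$, $F$, $L$ are Carathéodory functions with $\sup_r|\Phi|\in L^q(Q)$, $\sup_r|F|\in L^1(Q)$ and $\sup_r|L|\in L^1(\Omega)$. The function $\Phi+C_0r$ is nondecreasing in $r$.

**A2** - $\Psi$ and $G$ are Carathéodory functions, and $\Psi+C_0r$ is nondecreasing in $r$. With $m(X,w)=m_0(X)+|w|^p$, where $1\le m_0\in L^1(\Sigma)$,
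$$|\Psi|+|G|\le Cm,\qquad G\ge C^{-1}|w|^p-m_0,$$
$$|\Psi(X,r,w)-\Psi(X,r',w)|+|G(X,r,w)-G(X,r',w)|\le\omega(|r-r'|)\,m(X,w).$$
Here $\omega$ is continuous and nondecreasing, and $\omega(0)=0$.

We call $v\in V_{ad}$ *regular* if $\sup_r|\Psi(\cdot,r,v)|\in L^\sigma(\Sigma)$.

**A3** - There is a regular control $v_0$. We set $\Psi_0=\sup_r|\Psi(\cdot,r,v_0)|$.

The hypotheses of [1] imply **A1**–**A3**, and make every control regular. We say that the growth is *subcritical* if for each $\varepsilon>0$ there is $m_\varepsilon\in L^1(\Sigma)$ such that
$$|\Psi(X,r,w)|\le\varepsilon|w|^p+m_\varepsilon(X).\tag{2.1}$$
This covers every $\gamma>1$.

We make two normalizations. First, the data are extended as constants in $r$ beyond $\pm M$. Second, we add $2m_0$ to $G$, which shifts all costs by the same constant. After enlarging $C$ and $\omega$, we have
$$C^{-1}m\le G\le Cm,\qquad |\Psi(r,w)-\Psi(r',w)|+|G(r,w)-G(r',w)|\le\omega(|r-r'|)\,G(r,w).\tag{2.2}$$

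States are compared in the distance
$$d(y,z)=\|y-z\|_{1,Q}+\|y-z\|_{1,\Sigma}+\|y(T)-z(T)\|_{1,\Omega}.$$
As usual, $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$.

## 3. State equation

We start from the linear theory.

**Proposition 3.1** ([22, 23]; see [1], Props. 3.2, 3.3 and Th. 8.2). *Let $\alpha\in L^q(Q)$ and $\beta\in L^\sigma(\Sigma)$ be bounded below by $-C_0$. For $(g,f,z_0)\in L^q(Q)\times L^\sigma(\Sigma)\times C(\overline\Omega)$, the problem*
$$\partial_tz+Az+\alpha z=g,\qquad\partial_{n_A}z+\beta z=f,\qquad z(0)=z_0$$
*has a unique solution in $W(0,T)\cap C(\overline Q)$, of norm at most $C$ times the norm of the data. For $1<\ell<\frac{N+2}{N+1}$, its norm in $L^\ell(0,T;W^{1,\ell}(\Omega))$ is at most $C$ times the $L^1$ norm of the data. The constants do not depend on $\alpha,\beta$. For constant $\alpha,\beta$ and $z_0=0$, the map $(g,f)\mapsto z$ is bounded into a Hölder space, hence compact into $C(\overline Q)$.*

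### 3.1. A Dirichlet space

Let $\mathcal X=\overline\Omega\times\mathbb R$, let
$$V=L^2(\mathbb R;H^1(\Omega))\cap H^{1/2}(\mathbb R;L^2(\Omega)),$$
and let $V_b=V\cap L^\infty$. With the Gagliardo seminorm in time, $V$ is a regular Dirichlet space on $\mathcal X$ with core $C^1_c(\mathcal X)$. Sets of zero capacity are called *polar*, and "q.e." means outside a polar set. A measure is *diffuse* if it charges no polar set. We use the following facts; see [14], Sections 1.4, 2.1 and 2.2, for the potential theory.

**(V1)** Each element of $V$ has a Borel quasi-continuous representative, which we always use. An inequality between quasi-continuous functions that holds a.e. on an open set holds q.e. there. A convergent sequence in $V$ has a q.e. convergent subsequence.

**(V2)** A compact set is polar if and only if there are $\chi_n\in C_c^1(\mathcal X;[0,1])$, equal to $1$ on it and supported in any prescribed neighbourhood of it, with $\chi_n\to0$ in $V$. Thus the slices $\Gamma\times\{\tau\}$ are polar, since points are polar for $H^{1/2}(\mathbb R)$. Moreover $dX$ is diffuse, and the representative agrees a.e. on $\Sigma$ with the trace.

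**(V3)** For bounded intervals $I$, the maps $V\to L^2(\Omega\times I)$ and $V\to L^2(\Gamma\times I)$ are compact. Let $u_k\rightharpoonup u$ in $V$ with $\sup_k\|u_k\|_\infty<\infty$, and let $\theta$ be locally Lipschitz. Then $\varphi\theta(u_k)\rightharpoonup\varphi\theta(u)$ in $V$ for $\varphi\in V_b$. If $\theta(0)=0$, then also $\theta(u_k)\rightharpoonup\theta(u)$.

**(V4)** For such a sequence, $u_k\to u$ in $L^1(|\nu|)$ for every finite diffuse measure $\nu$. Indeed $|u_k-u|\rightharpoonup0$ in $V$. By Mazur's lemma and (V1), each subsequence has convex combinations tending to $0$ q.e., hence in $L^1(|\nu|)$.

The form
$$B(u,\varphi)=\langle\partial_tu,\varphi\rangle_{H^{-1/2},H^{1/2}}+\int_{\Omega\times\mathbb R}\big(\mathcal A(u,\varphi)+u\varphi\big)$$
is bounded on $V\times V$. For $u,\varphi\in V_b$, $\theta$ Lipschitz and $\Theta(r)=\int_0^r\theta$,
$$B(u,\varphi\theta(u))=B(\Theta(u),\varphi)+\int\varphi\,\theta'(u)\mathcal A(u,u)+\int\varphi\,\big(u\theta(u)-\Theta(u)\big).\tag{3.1}$$
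Only the identity $\langle\partial_tu,\varphi\theta(u)\rangle=\langle\partial_t\Theta(u),\varphi\rangle$ needs comment. It holds after mollifying $u$ and $\varphi$ in time. On each side one factor then converges strongly in $V$ and the other weakly.

### 3.2. Bounded solutions

**Definition 3.2.** Let $g\in L^q(Q)$, $z_0\in C(\overline\Omega)$, and let $\nu$ be a finite signed measure on $\Sigma$. A *bounded solution with data $(g,\nu,z_0)$* is a function $y\in L^2(0,T;H^1(\Omega))\cap L^\infty(Q)$ such that
$$\int_Q\big(-y\,\partial_t\varphi+\mathcal A(y,\varphi)\big)=\int_Qg\varphi+\int_\Sigma\varphi\,d\nu+\int_\Omega z_0\varphi(0)$$
for all $\varphi\in C^1(\overline Q)$ with $\varphi(T)=0$. We call $\nu$ the *flux* of $y$.

Equation (1.1) is understood in this sense. The next lemma combines the half-order time regularity of caloric functions (Costabel [11]) with an argument of Brezis–Browder type [5]. See [20] for related results on interior measures.

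**Lemma 3.3.** *A bounded solution $y$ is continuous on $\Omega\times[0,T]$, with $y(0)=z_0$, and its flux is diffuse. It has an extension $y=h+u$ with $h,u\in V_b$. Here $h\in V\cap C_c(\mathcal X)$ depends linearly and continuously on $(g+y,z_0)\in L^q(Q)\times C(\overline\Omega)$, and*
$$B(u,\varphi)=\int\varphi\,d\nu\quad(\varphi\in V_b),\qquad\|u\|_V^2\le C\|u\|_\infty\|\nu\|.\tag{3.2}$$

*Proof.* **Step 1.** Let $h$ solve $\partial_th+Ah+h=g+y$, $\partial_{n_A}h=0$, $h(0)=z_0$. Extend it by reflection at $t=0$ and $t=T$, followed by a cut-off. It then belongs to $L^2(\mathbb R;H^1)\cap H^1(\mathbb R;(H^1)')\subset V$.

Set $u=y-h$ in $Q$ and $u=0$ for $t<0$. This is a bounded solution of $\partial_tu+Au+u=0$ in $\Omega\times\,]-\infty,T[$. It is therefore locally Hölder continuous on $\Omega\times\,]-\infty,T]$, with bounds depending on $\|u\|_\infty$ ([18], Th. III.10.1). Continue $u$ for $t>T$ by the Neumann semigroup of $A+1$, which does not increase $\|u\|_\infty$. Then $u\in L^2(\mathbb R;H^1)$, and cutting off test functions near $t=T$ gives
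$$\int_{\Omega\times\mathbb R}\big(-u\,\partial_t\varphi+\mathcal A(u,\varphi)+u\varphi\big)=\int\varphi\,d\nu,\qquad\varphi\in C_c^1(\mathcal X).\tag{3.3}$$

**Step 2.** Test functions vanishing near $\Gamma\times\mathbb R$ give $\|\partial_tu\|_{L^2(H^{-1})}\le C\|u\|_{L^2(H^1)}$, where $H^{-1}=H_0^1(\Omega)'$. There is an extension operator from $\Omega$ to $\mathbb R^N$ that is bounded on both $H^1$ and $H^{-1}$ [25]. Hence $\|w\|_{L^2}^2\le C\|w\|_{H^1}\|w\|_{H^{-1}}$. Applying this to the Fourier transform of $u$ in time, we get $u\in V$ and
$$\|u\|_V^2\le C\|u\|^2_{L^2(H^1)}\le C\,B(u,u).$$

**Step 3.** By (3.3), $|\int\varphi\,d\nu|\le C\|u\|_V\|\varphi\|_V$ on $C_c^1(\mathcal X)$. With (V2) and shrinking neighbourhoods, $\nu$ vanishes on every compact polar set. So $\nu$ is diffuse.

Given $\varphi\in V_b$, approximate it in $V$ and q.e. by elements of $C_c^1(\mathcal X)$. Compose these with a bounded smooth Lipschitz function equal to the identity on $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$. The new sequence converges weakly in $V$, and boundedly q.e. This proves the identity in (3.2). The choice $\varphi=u$ gives the estimate. ∎

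By (V1), the values of $y$ on $\Sigma$ are determined q.e., and (1.2) holds q.e. on $\Sigma$ if it holds a.e. in $Q$.

**Lemma 3.4.** *Let $y_k$ be bounded solutions with data $(g_k,\nu_k,z_0)$, and suppose that $\|y_k\|_\infty+\|g_k\|_q+\|\nu_k\|\le C$. Along a subsequence, $g_k\rightharpoonup g$, $\nu_k\overset*\rightharpoonup\nu$ on $\overline\Sigma$, $y_k\rightharpoonup y$ in $V$, and $d(y_k,y)\to0$. The limit is a bounded solution with data $(g,\nu,z_0)$, and*
$$\int\varphi\,d\nu_k\to\int\varphi\,d\nu,\qquad\varphi\in V_b.\tag{3.4}$$
*If moreover $g_k\to g$ in $L^q$, then for $0\le\varphi\in V_b$ and $\theta$ Lipschitz and nondecreasing,*
$$\liminf_k\int\varphi\,\theta(y_k)\,d\nu_k\ge\int\varphi\,\theta(y)\,d\nu.\tag{3.5}$$

*Proof.* Write $y_k=h_k+u_k$. Both sequences are bounded in $V$ and in $L^\infty$. Along a subsequence, $h_k\to h$ uniformly by Proposition 3.1, and $u_k\to u$ weakly in $V$ and locally uniformly on $\Omega\times[0,T]$. With (V3), this gives convergence for $d$.

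In the limit, $B(u,\varphi)=\int\varphi\,d\nu$ on $C_c^1(\mathcal X)$. By Step 3 above, $\nu$ is diffuse, hence carried by $\Sigma$, and the identity holds on $V_b$. This proves (3.4) and identifies $y$.

For (3.5), write
$$\int\varphi\theta(y_k)\,d\nu_k=B(y_k,\varphi\theta(y_k))-B(h_k,\varphi\theta(y_k)).$$
The last term converges, because now $h_k\to h$ in $V$. Expand the other term by (3.1). Its first and third parts converge by (V3). The second part equals $\int\varphi\,\mathcal A(\vartheta(y_k),\vartheta(y_k))$ with $\vartheta(r)=\int_0^r\sqrt{\theta'}$, and is weakly lower semicontinuous. ∎

**Lemma 3.5.** *Let $y$ be a bounded solution with data $(g,\nu,z_0)$, where $z_0\le0$. Suppose that*
$$g\le C_0y+g_1\ \text{ on }Q\cap\{y>0\},\qquad\nu\le(C_0y+f_1)\,dX\ \text{ on }\Sigma\cap\{y>0\},$$
*with $g_1,f_1\ge0$. Then $y\le C(\|g_1\|_{q,Q}+\|f_1\|_{\sigma,\Sigma})$.*

*Proof.* Subtract the nonnegative solution given by Proposition 3.1 for $\alpha=\beta=-C_0$ and data $(g_1,f_1,0)$. This reduces the claim to the case $g_1=f_1=0$.

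By (3.2) and the equation for $h$, we may test with $\vartheta(t)y^+$, where $0\le\vartheta\in C_c^1(]0,T[)$. By (3.1),
$$\tfrac12\tfrac d{dt}\|y^+\|_{2,\Omega}^2+\int_\Omega\mathcal A(y^+,y^+)\le C_0\|y^+\|_{2,\Omega}^2+C_0\|y^+\|_{2,\Gamma}^2$$
in the sense of distributions. The function $\|y^+(t)\|_{2,\Omega}$ is continuous and vanishes at $0$. The trace inequality and Gronwall's lemma give $y^+=0$. ∎

**Corollary 3.6.** *Let $\hat\Phi$, $\hat\Psi$ be Carathéodory functions on $Q\times\mathbb R$ and $\Sigma\times\mathbb R$, nondecreasing in $r$ after addition of $C_0r$, with $\sup_r|\hat\Phi|\in L^q$ and $\sup_r|\hat\Psi|\in L^1$.*

*(i) Let $y$ and $z$ be bounded solutions with data $(-\hat\Phi(y),-\hat\Psi(y),z_0)$ and $(g-\hat\Phi(\hat z),f-\hat\Psi(\hat z),z_0)$, where $|\hat z-z|\le\varepsilon$ on $Q$ and on $\Sigma$. Then*
$$\|y-z\|_\infty\le C(\varepsilon+\|g\|_q+\|f\|_\sigma),$$
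*with $C$ independent of $\hat\Phi$ and $\hat\Psi$.*

*(ii) If $\hat\Psi(\cdot,0)\in L^\sigma$, such a solution $y$ exists. It belongs to $C(\overline Q)$ if $\sup_r|\hat\Psi|\in L^\sigma$.*

*Proof.* For (i), apply Lemma 3.5 to $\pm(y-z)-\varepsilon$.

If $\sup_r|\hat\Psi|\in L^\sigma$, then (ii) follows from Proposition 3.1 and Schauder's theorem. In general, project $\hat\Psi$ onto $[\hat\Psi(\cdot,0)-k,\hat\Psi(\cdot,0)+k]$. The corresponding solutions $y_k$ are uniformly bounded, by Lemma 3.5 applied to $\pm y_k-\|z_0\|_\infty$. Lemma 3.4 and dominated convergence give the result. ∎

In particular, each regular control $v$ has a unique state $y_v\in C(\overline Q)$.

## 4. Oscillations and concentrations

### 4.1. Young measures

Let $\mathcal Y$ be the set of weakly measurable families $\pi=(\pi_X)$ of probability measures on $K(X)$ with $\int_\Sigma\int|w|^p\,d\pi_X\,dX<\infty$. We write $\Psi_\pi(X,r)=\int\Psi(X,r,w)\,d\pi_X(w)$, and define $G_\pi$ and $m_\pi$ in the same way. The following is a version of the classical chattering lemma [26].

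**Lemma 4.1.** *Let $\pi\in\mathcal Y$, and let $z\in C(\overline Q)$ have data $(-\Phi(z),f-\Psi_\pi(z),y_0)$, where $f$ and $\Psi_\pi(z)$ belong to $L^\sigma(\Sigma)$. There are regular controls $v_j$ such that*
$$\limsup_j\|y_{v_j}-z\|_\infty\le C\|f\|_\sigma,\qquad\limsup_j\int_\Sigma G(y_{v_j},v_j)\le\big(1+\omega(C\|f\|_\sigma)\big)\int_\Sigma G_\pi(z).$$

*Proof.* The barycentre of a probability measure carried by a subset of $\mathbb R^2$ lies in the convex hull of that subset. By Carathéodory's theorem and measurable selection,
$$(\Psi_\pi(z),G_\pi(z))=\sum_{l=1}^3\lambda_l\,(\Psi(z,w_l),G(z,w_l)),$$
with measurable convex weights $\lambda_l$ and measurable selections $w_l$ of $K$.

On $\Sigma_R=\{\max_lm(\cdot,w_l)\le R\}$, take a sequence of partitions into three sets whose indicators converge weak-star to $\lambda_1,\lambda_2,\lambda_3$. Use $w_l$ on the $l$-th set, and $v_0$ outside $\Sigma_R$. These controls are regular.

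Let $R\to\infty$ and use the compactness in Proposition 3.1. We obtain a diagonal sequence $v_j$ such that $\int G(z,v_j)\to\int G_\pi(z)$, and such that the solutions $e_j$ with data $(0,\Psi_\pi(z)-\Psi(z,v_j),0)$ tend to $0$ uniformly. Now apply Corollary 3.6(i) to $y_{v_j}$ and $z+e_j$, with $\hat z=z$, and use (2.2). ∎

### 4.2. Singular sets

For a measurable $D:\Sigma\to[0,\infty]$, let
$$V_D=\Big\{\varphi\in V_b\ \Big|\ \int_\Sigma D\varphi^2\,dX<\infty\Big\}.$$
Choose a sequence $(\varphi_j)$ that is dense in $V_D$ for the norm of $V$. Choose $c_j>0$ so small that $\varphi_D=\sum c_j|\varphi_j|$ converges in $V$, in $L^\infty$ and in $L^2(D\,dX)$. Then $\varphi_D\in V_D$. The *singular set* of $D$ is
$$S(D)=\{X\in\Sigma\mid\varphi_D(X)=0\}.$$

By (V1), every element of the closure of $V_D$ vanishes q.e. on $S(D)$. Up to a polar set, $S(D)$ is therefore independent of the choices, and it does not change when $D$ is modified by an integrable function. If $O\subset\mathcal X$ is open, then $\chi\varphi_{1_OD}\in V_D$ for $\chi\in C_c^1(O)$, so
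$$S(D)\cap O\subset S(1_OD)\quad\text{up to a polar set.}\tag{4.1}$$
This construction adapts the singular set of a capacitary measure [6].

**Lemma 4.2.** *There are bounded measurable functions $0\le D_n\le D/n$ with the following property. If, along a subsequence, $\psi_n\rightharpoonup\psi$ in $V$, $|\psi_n|\le1$ and $\int D_n\psi_n^2\le C$, then $\psi=0$ q.e. on $S(D)$.*

*Proof.* Let $|\cdot|_w$ be a norm on $V$ that induces the weak topology on bounded sets. We claim that for each $n$ there is $\lambda_n$ with this property: if
$$|\psi|\le1,\qquad\|\psi\|_V\le n,\qquad\int\min(D,\lambda_n)\psi^2\le n^2,$$
then some $\psi'\in V_D$ satisfies $|\psi-\psi'|_w\le1/n$ and $\|\psi'\|_V\le\|\psi\|_V+1$.

Otherwise, take counterexamples for $\lambda_n=1,2,\dots$. A subsequence converges weakly in $V$ and a.e. on $\Sigma$. Its limit belongs to $V_D$ by Fatou's lemma, and serves as $\psi'$ for all late terms. This is a contradiction.

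Set $D_n=\min(D,\lambda_n)/n$. For a sequence as in the statement, $\psi_n'\rightharpoonup\psi$. So $\psi$ lies in the closure of the subspace $V_D$. ∎

## 5. Correct relaxation of $(P)$

Set
$$H(X,r,\xi)=\sup_{w\in K(X)}\big(-\xi\,\Psi(X,r,w)-G(X,r,w)\big),$$
and, for rational $r$ and $\xi$, set $S(r,\xi)=S(H^+(\cdot,r,\xi))$. The *prices* are the Borel functions
$$c^+(X,y)=\sup_{\varepsilon>0}\ \inf\big\{\xi\in\mathbb Q_{>0}\ \big|\ X\in S(r,\xi)\text{ for some rational }r\in\,]y-\varepsilon,b(X)+\varepsilon[\,\big\},$$
$$c^-(X,y)=\sup_{\varepsilon>0}\ \inf\big\{\xi\in\mathbb Q_{>0}\ \big|\ X\in S(r,-\xi)\text{ for some rational }r\in\,]a(X)-\varepsilon,y+\varepsilon[\,\big\},$$
with $\inf\emptyset=\infty$. The idea of reading a recession cost from the integrability of a conjugate function comes from Bouchitté and Valadier [4].

A triple $(y,\pi,\mu)$ is *admissible* if $\pi\in\mathcal Y$, $\mu$ is a finite signed measure on $\Sigma$, and $y$ satisfies (1.2) and is a bounded solution of
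$$\partial_ty+Ay+\Phi(\cdot,y)=0,\qquad\partial_{n_A}y+\Psi_\pi(\cdot,y)=\mu,\qquad y(0)=y_0.\tag{5.1}$$
Then $\mu$ is diffuse by Lemma 3.3, and $(\pi,\mu)$ determines $y$ by Lemma 3.5. The relaxed problem is to minimize, over admissible triples,
$$(RP)\qquad\widetilde J(y,\pi,\mu)=\int_QF(y)+\int_\Omega L(y(T))+\int_\Sigma G_\pi(y)+\int_\Sigma c^+(\cdot,y)\,d\mu^++\int_\Sigma c^-(\cdot,y)\,d\mu^-.$$
Problem $(RP_\delta)$ is defined in the same way, with $a-\delta$ and $b+\delta$ in both the constraint and the prices.

**Proposition 5.1.** *Assume* **A2**.

*(i) If (2.1) holds, then $c^\pm(X,\cdot)\equiv\infty$ for q.e. $X$.*

*(ii) Let $K$ be one of the fixed sets $\mathbb R$, $[0,\infty[$, $]-\infty,0]$. Suppose that for $e\in K\cap\{\pm1\}$ there are $\Psi_e^\infty,G_e^\infty\in C(\overline\Sigma\times[-M,M])$ such that, for each $\varepsilon>0$ and some $m_\varepsilon\in L^1(\Sigma)$,*
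$$|\Psi(X,r,\lambda e)-\lambda^p\Psi_e^\infty(X,r)|+|G(X,r,\lambda e)-\lambda^pG_e^\infty(X,r)|\le\varepsilon\lambda^p+m_\varepsilon(X),\qquad\lambda\ge0.$$
*Set $\kappa^\pm=\min_eG_e^\infty/(\mp\Psi_e^\infty)^+$. Then, for q.e. $X$ and all $y\in[a(X),b(X)]$,*
$$c^+(X,y)=\min_{y\le r\le b(X)}\kappa^+(X,r),\qquad c^-(X,y)=\min_{a(X)\le r\le y}\kappa^-(X,r).$$

*Proof.* In case (i), each $H^+(\cdot,r,\xi)$ is integrable, so each $S(r,\xi)$ is polar.

In case (ii), $G_e^\infty\ge1/C$, so $\kappa^\pm$ are continuous with values in $]0,\infty]$. Fix $r$ and $\xi>0$, and let $D=H^+(\cdot,r,\pm\xi)$. On the open set $\{\kappa^\pm(\cdot,r)>\xi\}$, the function $D$ is locally integrable. On the open set $\{\kappa^\pm(\cdot,r)<\xi\}$ we have $D=\infty$ a.e., so $\varphi_D$ has zero trace there. After multiplication by a cut-off function, $\varphi_D$ is then a limit in $V$ of elements of $C_c^1(\Omega\times\mathbb R)$. Hence it vanishes q.e. on that set. Up to polar sets,
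$$\{\kappa^\pm(\cdot,r)<\xi\}\subset S(r,\pm\xi)\subset\{\kappa^\pm(\cdot,r)\le\xi\}.$$
The formulas follow from the continuity of $\kappa^\pm$. ∎

## 6. Relaxation results

### 6.1. Compactness and lower semicontinuity

**Theorem 6.1.** *Assume* **A1**, **A2**. *Let $(y_k,v_k)$ be admissible for $(P_{\delta_k})$, with $\delta_k\to0$ and $\sup_kJ(y_k,v_k)<\infty$. There is an admissible triple $(y,\pi,\mu)$ with*
$$\widetilde J(y,\pi,\mu)\le\liminf_kJ(y_k,v_k)$$
*such that, along a subsequence, $d(y_k,y)\to0$ and $(v_k)$ generates $\pi$.*

*Proof.* **Step 1.** *Extraction.* We may suppose that $J(y_k,v_k)$ converges. The sequences $m(\cdot,v_k)$, $G_k=G(y_k,v_k)$ and $f_k=-\Psi(y_k,v_k)$ are bounded in $L^1(\Sigma)$. Lemma 3.4 gives a limit $y$ satisfying (1.2), with data $(-\Phi(y),\nu,y_0)$. Also $\Phi(y_k)\to\Phi(y)$ in $L^q$.

By the biting lemma [13], along a subsequence there are sets $E_k$ with $|E_k|\to0$ such that $m(\cdot,v_k)1_{\Sigma\setminus E_k}$ is equi-integrable. By the fundamental theorem on Young measures [2], we may assume that $(v_k)$ generates some $\pi\in\mathcal Y$, and that
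$$f_k1_{\Sigma\setminus E_k}\rightharpoonup-\Psi_\pi(y),\qquad G_k1_{\Sigma\setminus E_k}\rightharpoonup G_\pi(y)\qquad\text{in }L^1(\Sigma).$$
We may also assume that $G_k1_{E_k}\overset*\rightharpoonup e$ on $\overline\Sigma$.

With $\mu=\nu+\Psi_\pi(y)$, the triple $(y,\pi,\mu)$ is admissible, and
$$\lim_kJ(y_k,v_k)=\int_QF(y)+\int_\Omega L(y(T))+\int_\Sigma G_\pi(y)+e(\overline\Sigma).\tag{6.1}$$
Subtracting the equi-integrable part from (3.5), we obtain
$$\liminf_k\int_{E_k}\varphi\,\theta(y_k)f_k\ge\int\varphi\,\theta(y)\,d\mu.\tag{6.2}$$

**Step 2.** *A local bound.* Fix rationals $r_-<r_+$ and $\xi>0$. Let $Y$ be the set of $X\in\Sigma$ such that
$$r_-<y(X),\qquad b(X)<r_+,\qquad X\notin S(r,\xi)\ \text{ for all rational }r\in[r_-,r_+].$$
We show that $\xi\mu\le e$ on $Y$.

Let $\eta,\eta'>0$, and let $r_1,\dots,r_n$ be a rational $\eta$-net of $[r_-,r_+]$. Put $D_i=H^+(\cdot,r_i,\xi)$, $D=\max_iD_i$, and
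$$\varphi=\operatorname{sat}\big(\min_i\varphi_{D_i}/\eta'-1\big)\in V_b,\qquad\theta(r)=\operatorname{sat}\big((r-r_-)/\eta'\big).$$
Then $\varphi D\in L^1(\Sigma)$.

Take $0\le\chi\in C_c^1(\mathcal X)$ with $b<r_+$ on $\overline\Sigma\cap\operatorname{supp}\chi$. For large $k$, we have $y_k\in[r_-,r_+]$ a.e. on the part of $\Sigma$ where $\chi\theta(y_k)>0$. At such a point, (2.2) and the definition of $H$ at the nearest $r_i$ give
$$\xi f_k\le D+\big(1+(1+\xi)\omega(\eta)\big)G_k.$$
Multiply by $\chi\varphi\theta(y_k)$ and integrate over $E_k$. Since $\int_{E_k}\varphi D\to0$, (6.2) yields
$$\xi\int\chi\varphi\,\theta(y)\,d\mu\le\big(1+(1+\xi)\omega(\eta)\big)\int\chi\,de.$$
As $\chi$ is arbitrary, this is an inequality between measures on $\{b<r_+\}$. When $\eta'\to0$, $\varphi\theta(y)\to1$ on $Y$. Letting then $\eta\to0$ proves the claim.

**Step 3.** *Conclusion.* For fixed $\xi$, the countably many sets $Y$ cover $\{c^+(\cdot,y)>\xi\}$ up to a polar set. Hence $\xi\mu^+\le e$ on this set for every rational $\xi>0$, and so $c^+(\cdot,y)\mu^+\le e$. The same argument applied to $-y_k$ gives $c^-(\cdot,y)\mu^-\le e$. Since $\mu^+$ and $\mu^-$ are mutually singular, the sum of the two measures is at most $e$. The result follows from (6.1). ∎

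### 6.2. Denseness of regular trajectories

We realize $\mu$ by a strong feedback. In each small cell it drives the boundary value to a cheap level, and it stops once the mass allotted to that cell has been delivered. That small sets held at a prescribed level can carry a finite flux is the mechanism of Cioranescu and Murat [9].

**Theorem 6.2.** *Assume* **A1**–**A3**. *Let $(y,\pi,\mu)$ be admissible, with finite cost. There are regular controls $v_j$ and numbers $\delta_j\to0$ such that $(y_{v_j},v_j)$ is admissible for $(P_{\delta_j})$, $d(y_{v_j},y)\to0$, and*
$$\limsup_jJ(y_{v_j},v_j)\le\widetilde J(y,\pi,\mu).$$

*Proof.* Fix $0<\delta<1/3$. By a diagonal argument, it suffices to construct such a sequence with $\delta_j=3\delta$.

**Step 1.** *Cells.* Let $\Sigma^\pm$ be a Hahn decomposition for $\mu$. On $\Sigma^\pm$ set $\varepsilon=\pm1$ and $c=c^\pm(\cdot,y)$, so that $c\in L^1(|\mu|)$. Let $k>1/\delta$.

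By the definition of the prices and inner regularity, there are finitely many disjoint compact sets $C_i\subset\Sigma$, each of diameter less than $1/k$, and rationals $r_i\in[-M,M]$ and $\xi_i>0$, with these properties:

- $\varepsilon$ has a constant value $\varepsilon_i$ on $C_i$, and $C_i\subset S(r_i,\varepsilon_i\xi_i)$;
- $M_i:=|\mu|(C_i)>0$ and $|\mu|(\Sigma\setminus\bigcup_iC_i)<1/k$;
- $\varepsilon_i(r_i-y)>-1/k$ and $\xi_i<c+1/k$ on $C_i$;
- on $C_i$, $r_i<b+\delta$ if $\varepsilon_i=1$, and $r_i>a-\delta$ if $\varepsilon_i=-1$.

Choose open neighbourhoods $O_i\subset\mathcal X$ of the $C_i$, with disjoint closures and diameters less than $1/k$, such that the last property holds on $O_i\cap\Sigma$. Set $D_i=1_{O_i}H^+(\cdot,r_i,\varepsilon_i\xi_i)$, and let $D_{i,n}$ be given by Lemma 4.2. By (4.1), $C_i\subset S(D_i)$ up to a polar set.

Let $P_k(X,r)$ be the projection of $-\Psi_\pi(X,r)$ onto the interval
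$$\big[-\Psi_0-k\operatorname{sat}(r-a+\delta),\ \ \Psi_0+k\operatorname{sat}(b+\delta-r)\big].$$
Both end points are nonincreasing in $r$, so $P_k-C_0r$ is nonincreasing. The interval contains $0$ and $-\Psi(\cdot,r,v_0)$. Hence $|P_k|\le\min(Cm_\pi,\Psi_0+k)$, and $P_k$ lies between $-\Psi(\cdot,r,v_0)$ and $-\Psi_\pi(\cdot,r)$.

**Step 2.** *The feedback.* We look for $z=z_{k,n}\in C(\overline Q)$ with data
$$\Big(-\Phi(z),\ P_k(z)+\sum_i\varepsilon_i\rho_{i,n},\ y_0\Big),\qquad\rho_{i,n}=D_{i,n}\operatorname{sat}\big(\varepsilon_i(r_i-z)\big)\,1_{\{t<\tau_{i,n}\}}.$$
Here $\tau_{i,n}$ is the largest time in $[0,T]$ for which $\int\rho_{i,n}\le M_i$.

This stopping rule is a $2$-Lipschitz map on the positive cone of $L^1(\Sigma)$. Indeed, if two densities $\rho,\rho'$ have stopping times $\tau<\tau'$, then
$$\int_{\{\tau<t<\tau'\}}\rho'\le M_i-\int_{\{t<\tau\}}\rho'=\int_{\{t<\tau\}}(\rho-\rho').$$
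The data therefore depend continuously on $z\in C(\overline Q)$ and stay in a bounded subset of $L^q\times L^\sigma$. Schauder's theorem gives $z_{k,n}$.

Where $z>b+\delta$, the flux is at most $\Psi_0$. Choose $\tilde b\in C^2(\overline Q)$ with $b+\delta\le\tilde b\le b+2\delta$. Since $y$ is admissible, $y_0\le\tilde b(0)$. Apply Lemma 3.5 to $z-\tilde b$, and argue in the same way from below. We obtain
$$\big\|\operatorname{dist}(z,[a-2\delta,b+2\delta])\big\|_\infty\le C\big(\|g_*1_{\{|z-y|>\delta\}}\|_{q,Q}+\|f_*1_{\{|z-y|>\delta\}}\|_{\sigma,\Sigma}\big),\tag{6.3}$$
where $g_*\in L^q$ and $f_*\in L^\sigma$ do not depend on $k$ or $n$. In particular the $z_{k,n}$ are uniformly bounded. Their fluxes have mass at most $C\|m_\pi\|_1+\|\mu\|$.

**Step 3.** *The limit $n\to\infty$.* Fix $k$. Along a subsequence, $z_{k,n}\to z_k$ as in Lemma 3.4, $\tau_{i,n}\to\tau_i$, and $\rho_{i,n}\overset*\rightharpoonup\varrho_i$. The flux of $z_k$ is $P_k(z_k)+\sum\varepsilon_i\varrho_i$. The $\varrho_i$ have disjoint supports, so each of them is diffuse.

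Fix $i$. Take $\chi\in C_c^1(\mathcal X;[0,1])$ equal to $1$ on $\overline O_i$ and to $0$ on the other $\overline O_j$. By (V3),
$$\psi_n:=\chi\operatorname{sat}\big(\varepsilon_i(r_i-z_{k,n})\big)\ \rightharpoonup\ \psi:=\chi\operatorname{sat}\big(\varepsilon_i(r_i-z_k)\big)\quad\text{in }V.$$
Moreover $\int_{\{t<\tau_{i,n}\}}D_{i,n}\psi_n^2\le M_i$. Apply Lemma 4.2 to $\vartheta(t)\psi_n$, with cut-off functions $\vartheta$ compactly supported in $\{t<\tau_i\}$. This gives
$$\psi=0\quad\text{q.e. on }S(D_i)\cap\{t<\tau_i\}.\tag{6.4}$$

By the Cauchy–Schwarz inequality,
$$\int\varphi_{D_i}\rho_{i,n}\le\Big(\frac{M_i}n\int D_i\varphi_{D_i}^2\Big)^{1/2}\to0.$$
So (3.4), with $\varphi=\chi\varphi_{D_i}$, gives $\int\varphi_{D_i}\,d\varrho_i=0$. Since time slices are polar, $\varrho_i$ is carried by $S(D_i)\cap\{t<\tau_i\}$. By (6.4), $\int\psi\,d\varrho_i=0$.

Now use (3.5) with $\varphi=\chi$ and the nondecreasing function $\theta(r)=-\varepsilon_i\operatorname{sat}(\varepsilon_i(r_i-r))$. The terms containing $P_k$ converge, and we find
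$$\limsup_n\int\psi_n\rho_{i,n}\le\int\psi\,d\varrho_i=0.$$
On $\{\rho_{i,n}>0\}$ we have $\psi_n=\min(|z_{k,n}-r_i|,1)$. Therefore
$$\int\omega(|z_{k,n}-r_i|)\,\rho_{i,n}\to0\qquad(n\to\infty).\tag{6.5}$$

Finally, if $\varrho_i(\Sigma)<M_i$, then $\tau_{i,n}=T$ for large $n$. By (6.4), $\varepsilon_i(z_k-r_i)\ge0$ q.e. on $C_i$. Thus
$$\varrho_i(\Sigma)<M_i\quad\Longrightarrow\quad\varepsilon_i(y-z_k)\le1/k\ \text{ q.e. on }C_i.\tag{6.6}$$

**Step 4.** *The limit $k\to\infty$.* Set $\alpha_k=1-\varrho_i(\Sigma)/M_i$ on $C_i$, and $\alpha_k=0$ elsewhere. The cells shrink and exhaust $|\mu|$, so
$$\sum_i\varepsilon_i\varrho_i-(1-\alpha_k)\mu\overset*\rightharpoonup0.$$
Along a subsequence, $z_k\to z$ as in Lemma 3.4 and a.e. on $\Sigma$, $\alpha_k\overset*\rightharpoonup\alpha\ge0$ in $L^\infty(|\mu|)$, and $P_k(z_k)\rightharpoonup P$ in $L^1(\Sigma)$. The flux of $z-y$ is
$$P+\Psi_\pi(y)-\alpha\mu.$$

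By (6.6), $\alpha_k(\varepsilon(y-z_k))^+\le1/k$ holds $|\mu|$-a.e. By (V4), $\alpha\,(\varepsilon(y-z))^+=0$ holds $|\mu|$-a.e. Hence $-\alpha\mu\le0$ on $\{z>y\}$.

At a.e. point of $\Sigma\cap\{z>y\}$ we have, for large $k$,
$$P_k(z_k)\le P_k(y)+C_0(z_k-y)=-\Psi_\pi(y)+C_0(z_k-y).$$
The sequence $P_k(z_k)$ is dominated, so $P+\Psi_\pi(y)\le C_0(z-y)$ on that set. Lemma 3.5 gives $z\le y$. The symmetric argument gives $z\ge y$. Thus $d(z_k,y)\to0$.

**Step 5.** *Realization of the flux.* By (6.5), we can choose $n=n(k)$ such that $\hat z_k=z_{k,n}$ and $\rho_i=\rho_{i,n}$ satisfy
$$d(\hat z_k,z_k)\le\frac1k,\qquad\sum_i\xi_i\int\omega(|\hat z_k-r_i|)\rho_i\le\frac1k,\qquad\frac{2\max_i\xi_i}n\le\frac1{k^2}.$$
Then $d(\hat z_k,y)\to0$, and we may assume a.e. convergence on $\Sigma$. The right-hand side of (6.3) tends to $0$ for $z=\hat z_k$.

Choose a measurable $\lambda_k:\Sigma\to[0,1]$ such that $\pi_k'=\lambda_k\pi+(1-\lambda_k)\delta_{v_0}$ satisfies $-\Psi_{\pi_k'}(\hat z_k)=P_k(\hat z_k)$, taking $\lambda_k=1$ wherever possible. At a.e. point, $\lambda_k=1$ for large $k$. By dominated convergence,
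$$\int_\Sigma G_{\pi_k'}(\hat z_k)\to\int_\Sigma G_\pi(y).$$

On $\{\rho_i>0\}$ we have $0<n\rho_i\le H(\cdot,r_i,\varepsilon_i\xi_i)$. So there is a measurable selection $w_i$ of $K$ with
$$-\varepsilon_i\xi_i\Psi(r_i,w_i)\ge G(r_i,w_i)+n\rho_i/2.\tag{6.7}$$
On this set define
$$\Xi=\max\big(-\varepsilon_i\Psi(r_i,w_i),\,-\varepsilon_i\Psi(\hat z_k,w_i)\big),\qquad\varkappa=\rho_i/\Xi,\qquad\pi_k=(1-\varkappa)\pi_k'+\varkappa\,\delta_{w_i}.$$
Outside these sets put $\pi_k=\pi_k'$. By (6.7), $0<\varkappa\le k^{-2}$.

Since $\varepsilon_i(r_i-\hat z_k)>0$ on $\{\rho_i>0\}$, the monotonicity in **A2** gives
$$0\le\Xi+\varepsilon_i\Psi(\hat z_k,w_i)\le C_0|r_i-\hat z_k|\le C.$$
Hence the flux of $\hat z_k$, which belongs to $L^\sigma$, equals $f_k-\Psi_{\pi_k}(\hat z_k)$ with
$$|f_k|\le k^{-2}(\Psi_0+k+C).$$
In particular $f_k\to0$ in $L^\sigma$.

By (2.2) and (6.7),
$$\varkappa\,G(\hat z_k,w_i)\le\big(1+\omega(|\hat z_k-r_i|)\big)\,\xi_i\rho_i.$$
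Also $\sum\xi_iM_i\le\int c\,d|\mu|+\|\mu\|/k$. Since $G\ge m/C$, it follows that $\pi_k\in\mathcal Y$ and
$$\limsup_k\int_\Sigma G_{\pi_k}(\hat z_k)\le\int_\Sigma G_\pi(y)+\int c\,d|\mu|.$$
Lemma 4.1, applied to $(\hat z_k,\pi_k)$, now provides the required controls. The terms $F$ and $L$ converge by **A1**. ∎

### 6.3. Existence, stability and properness

**Theorem 6.3.** *Assume* **A1**–**A3**. *Suppose that $(P)$ has an admissible pair or, more generally, that $\lim_{\delta\searrow0}\inf(P_\delta)<\infty$.*

*(i) Each $(RP_\delta)$, $0\le\delta<1$, has a solution, and*
$$\min(RP)=\lim_{\delta\searrow0}\inf(P_\delta)=\lim_{\delta\searrow0}\min(RP_\delta).$$
*The first limit is unchanged if only regular controls are allowed.*

*(ii) We have $\min(RP_\delta)=\inf(P_\delta)$ exactly at the points where $\delta\mapsto\inf(P_\delta)$ is right-continuous, hence for all but countably many $\delta$.*

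*(iii) If (2.1) holds, in particular if $\gamma>1$, then every solution of $(RP)$ has $\mu=0$. In this case, if $(y_k,v_k)$ is admissible for $(P_{\delta_k})$, $\delta_k\to0$ and $J(y_k,v_k)\to\min(RP)$, then $(|v_k|^p)$ is equi-integrable.*

*Proof.* The function $\delta\mapsto\inf(P_\delta)$ is nonincreasing and bounded below. By Theorem 6.2, its limit at $0$ is at most $\inf(RP)$, even if only regular controls are allowed. Theorem 6.1, applied to $1/k$-minimizers of $(P_{1/k})$, gives an admissible triple whose cost is at most that limit. This proves existence for $(RP)$ and the first equality.

The same argument with shifted bounds gives a solution of $(RP_\delta)$ and
$$\min(RP_\delta)=\lim_{\delta'\searrow\delta}\inf(P_{\delta'}).$$
This proves the rest of (i), and (ii).

Under (2.1), a triple of finite cost has $\mu=0$ by Proposition 5.1(i). Apply the proof of Theorem 6.1 to any subsequence of $(y_k,v_k)$. By (6.1),
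$$\min(RP)=\widetilde J(y,\pi,0)+e(\overline\Sigma),$$
so $e=0$. Thus every subsequence of $(|v_k|^p)$ has an equi-integrable subsequence, which proves (iii). ∎

## 7. Optimality conditions

We add one assumption. A prime denotes the derivative in $r$.

**A4** - $\Phi,F,L,\Psi,G$ are of class $C^1$ in $r\in[-M,M]$. Moreover $\sup_r|\Phi'|\in L^q$, $\sup_r|F'|\in L^1$, $\sup_r|L'|\in L^1$, and $|\Psi'|+|G'|\le Cm$.

We call $(RP)$ *calm* if its value is finite and $\min(RP_\delta)\ge\min(RP)-\Lambda\delta$ for some $\Lambda>0$ and all small $\delta>0$. Stability conditions of this kind are the classical route to qualified conditions [3, 7]. In the setting of Theorem 6.3, $(RP_\delta)$ is calm for a.e. $\delta$, because its value is monotone in $\delta$.

For an admissible state $\bar y$, let $Q_b$ be the closed set of points of $\overline Q$ on every neighbourhood of which $\operatorname{ess\,inf}(b-\bar y)=0$. Define $Q_a$ in the same way with $\bar y-a$.

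**Theorem 7.1.** *Assume* **A1**–**A4**. *Let $(RP)$ be calm, and let $(\bar y,\bar\pi,0)$ be a solution. There are nonnegative finite measures $\eta_a,\eta_b$, supported in $Q_a,Q_b$, and a function $\zeta\in L^1(0,T;W^{1,1}(\Omega))\cap L^{q'}(Q)$ with $\Psi'_{\bar\pi}(\bar y)\zeta\in L^1(\Sigma)$, such that*
$$\begin{aligned}&\int_Q\big(\zeta\,\partial_t\varphi+\mathcal A(\zeta,\varphi)+\Phi'(\bar y)\zeta\varphi+F'(\bar y)\varphi\big)+\int_\Sigma\big(\Psi'_{\bar\pi}(\bar y)\zeta+G'_{\bar\pi}(\bar y)\big)\varphi\\&\qquad+\int_\Omega L'(\bar y(T))\varphi(T)+\int_{\overline Q}\varphi\,d(\eta_b-\eta_a)=0\end{aligned}\tag{7.1}$$
*for all $\varphi\in C^1(\overline Q)$ with $\varphi(0)=0$. For a.e. $X\in\Sigma$, the measure $\bar\pi_X$ is carried by the minimizers over $K(X)$ of*
$$w\mapsto G(X,\bar y(X),w)+\zeta(X)\,\Psi(X,\bar y(X),w).$$

The Robin coefficient is only integrable, so it may absorb part of the multipliers in the limit. This is the reduced-limit phenomenon of Marcus and Ponce [19]. Step 3 below shows that the signs survive.

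*Proof.* **Step 1.** *Variations.* Enumerate the pairs $(w_l,E_l)$ obtained as follows. The function $w_l$ belongs to a fixed countable family of measurable selections that is pointwise dense in $K$. The set $E_l$ is $E\cap\{m(\cdot,w_l)+m_{\bar\pi}\le R\}$, where $R\in\mathbb N$ and $E$ belongs to a fixed countable algebra generating the Borel sets of $\Sigma$. The functions
$$\Psi^l=1_{E_l}\big(\Psi(\cdot,\cdot,w_l)-\Psi_{\bar\pi}\big),\qquad G^l=1_{E_l}\big(G(\cdot,\cdot,w_l)-G_{\bar\pi}\big)$$
are bounded, together with their derivatives in $r$.

For $\tau\in[0,\varepsilon_n]^n$, with $\varepsilon_n\le1/n$ small, set
$$\pi_\tau=\bar\pi+\sum_{l\le n}\tau_l1_{E_l}(\delta_{w_l}-\bar\pi).$$
Corollary 3.6(ii), applied to the equation for $y_\tau-\bar y$, gives a bounded solution $y_\tau$ of (5.1) for $(\pi_\tau,0)$. By Corollary 3.6(i), $\tau\mapsto y_\tau$ is Lipschitz into $L^\infty$.

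By Lemma 3.4 and dominated convergence, the difference quotients in $\tau_l$ converge for $d$ to the bounded solution of
$$\partial_tz+Az+\Phi'(y_\tau)z=0,\qquad\partial_{n_A}z+\Psi'_{\pi_\tau}(y_\tau)z=-\Psi^l(y_\tau),\qquad z(0)=0.\tag{7.2}$$
This solution is unique by Lemma 3.5.

**Step 2.** *Penalization.* Let $j(\tau)=\widetilde J(y_\tau,\pi_\tau,0)$ and $\mathcal N(y)=\|\operatorname{dist}(y,[a,b])\|_\infty$. By calmness, $j(\tau)+\Lambda\mathcal N(y_\tau)\ge j(0)$ if $\varepsilon_n$ is small. The functionals
$$\mathcal N_k(y)=\frac1k\log\int_Q\big(1+e^{k(y-b)}+e^{k(a-y)}\big)$$
are $1$-Lipschitz on $L^\infty$ and converge pointwise to $\mathcal N$. They therefore converge uniformly on the compact set $\{y_\tau\}$. Hence the minimizers of $j(\tau)+\Lambda\mathcal N_k(y_\tau)+|\tau|^2$ tend to $0$ as $k\to\infty$.

For each $n$, choose $k\ge n$ and a minimizer $\tau$, with state $y_n$, such that $|\tau|<\varepsilon_n$, $\|y_n-\bar y\|_\infty\le1/n$, and $\sum_l\tau_l(|(\Psi^l)'|+|(G^l)'|)\le1/n$. Then $\alpha_n=\Phi'(y_n)\to\Phi'(\bar y)$ in $L^q$. The functions
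$$\beta_n=\Psi'_{\pi_\tau}(y_n),\qquad F_n=F'(y_n),\qquad G_n=G'_{\pi_\tau}(y_n),\qquad L_n=L'(y_n(T))$$
converge in $L^1$ to their counterparts at $(\bar y,\bar\pi)$. We write $\bar\beta=\Psi'_{\bar\pi}(\bar y)$.

The derivative of $\Lambda\mathcal N_k$ at $y_n$ is $\eta_{b,n}-\eta_{a,n}$. These are bounded nonnegative functions of total integral at most $\Lambda$, with
$$\eta_{b,n}\le Ce^{k(y_n-b)},\qquad\eta_{a,n}\le Ce^{k(a-y_n)}.$$
Along a subsequence they converge weak-star to measures $\bar\eta_b,\bar\eta_a$ supported in $Q_b,Q_a$.

For $l\le n$, minimality gives, with $z_l$ the solution of (7.2),
$$\int_Q(F_n+\eta_{b,n}-\eta_{a,n})z_l+\int_\Sigma G_nz_l+\int_\Omega L_nz_l(T)+\int_\Sigma G^l(y_n)\ge-\frac2n.$$
Truncate $\beta_n,F_n,G_n$ at a high level, and approximate $L_n$ by a function in $C(\overline\Omega)$, keeping the same notation. By Lemmas 3.4 and 3.5, this can be done with $L^1$ errors at most $1/n$, and with an error at most $1/n$ in each of these $n$ inequalities.

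Let $\zeta_n\in W(0,T)\cap C(\overline Q)$ solve
$$-\partial_t\zeta_n+A\zeta_n+\alpha_n\zeta_n=\eta_{a,n}-\eta_{b,n}-F_n,\qquad\partial_{n_A}\zeta_n+\beta_n\zeta_n=-G_n,\qquad\zeta_n(T)=-L_n.$$
Green's formula gives
$$\int_\Sigma\big(G^l(y_n)+\zeta_n\Psi^l(y_n)\big)\ge-\frac3n,\qquad l\le n.\tag{7.3}$$

**Step 3.** *The limit of the adjoint states.* By Proposition 3.1 and duality, $\zeta_n$ is bounded in $L^\ell(0,T;W^{1,\ell})$, in $L^{q'}(Q)$ and in $L^{\sigma'}(\Sigma)$.

Let $R\ge0$ and $0\le\varphi\in C^2(\overline Q)$. Test the equation with $\varphi\operatorname{sat}((\zeta_n-R)/\varepsilon)$, move the derivatives onto $\varphi$, discard the nonnegative terms, and let $\varepsilon\to0$. This gives the Kato inequality
$$\int_{\Sigma\cap\{\zeta_n>R\}}\beta_n\zeta_n\varphi\le\int_Q\eta_{a,n}\varphi+C_\varphi I_n(R),\tag{7.4}$$
where
$$I_n(R)=\int_{Q\cap\{|\zeta_n|>R\}}\!\big(|F_n|+(1+|\alpha_n|)|\zeta_n|\big)+\int_{\Sigma\cap\{|\zeta_n|>R\}}\!\big(|G_n|+|\zeta_n|\big)+\int_{\{|L_n|>R\}}\!|L_n|.$$
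The same inequality holds for $-\zeta_n$ and $\eta_{b,n}$.

Take $R=0$ and $\varphi=1$. Since $\beta_n\ge-C_0$, we see that $\beta_n\zeta_n$ is bounded in $L^1(\Sigma)$. So $\zeta_n$ solves a backward Neumann problem for $A$ with data bounded in $L^1$. Its solution operator is the transpose of the compact operator in Proposition 3.1. Hence, along a subsequence, $\zeta_n\to\zeta$ in $L^{q'}(Q)$, in $L^{\sigma'}(\Sigma)$, and a.e. It follows that $\sup_nI_n(R)\to0$ as $R\to\infty$.

By Fatou's lemma, $\bar\beta\zeta\in L^1(\Sigma)$ and, along a further subsequence,
$$\beta_n\zeta_n^+\overset*\rightharpoonup\bar\beta\zeta^++\nu_a,\qquad\beta_n\zeta_n^-\overset*\rightharpoonup\bar\beta\zeta^-+\nu_b,\qquad\nu_a,\nu_b\ge0.$$
For a.e. $R$, $\beta_n\zeta_n^\pm1_{\{|\zeta_n|\le R\}}$ converges in $L^1$ to $\bar\beta\zeta^\pm1_{\{|\zeta|\le R\}}$. Letting $n\to\infty$ and then $R\to\infty$ in (7.4), we get $\nu_a\le\bar\eta_a$ and $\nu_b\le\bar\eta_b$. Passing to the limit in the equation gives (7.1), with $\eta_a=\bar\eta_a-\nu_a$ and $\eta_b=\bar\eta_b-\nu_b$.

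**Step 4.** *The minimum condition.* By (7.3), $\int_\Sigma(G^l(\bar y)+\zeta\Psi^l(\bar y))\ge0$ for all $l$. By the choice of the pairs $(w_l,E_l)$,
$$G_{\bar\pi}(\bar y)+\zeta\,\Psi_{\bar\pi}(\bar y)\le\inf_{w\in K(X)}\big(G(\bar y,w)+\zeta\,\Psi(\bar y,w)\big)\quad\text{a.e. on }\Sigma.$$
This is the assertion on $\bar\pi_X$. ∎

## 8. Final remarks

The following example shows that the threshold $\gamma>1$ in Theorem 6.3(iii) is sharp, and that the relaxation of [1] fails at $\gamma=1$. Take $A=-\Delta$, $\Phi=0$, $y_0=0$, $K=\mathbb R$, $p=2$, $a=-1$, $b=1$, and
$$\Psi=-w^2,\qquad G=\big(1+(1-r)^2\big)w^2,\qquad F=|r-y_d|^2,\qquad L=-r.$$
Here $y_d$ is the state produced by a constant flux $f_d>0$, so small that $0\le y_d\le1/2$. All assumptions of [1] hold, except that $\gamma=1$. We do not apply the additive normalization of Section 2 here.

**Proposition 8.1.** *In this example $\inf(P)=\min(RP)=0$, and the only solution of $(RP)$ is $(y_d,\delta_0,f_d\,dX)$. The relaxed problem of [1] has no solution.*

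*Proof.* Proposition 5.1 gives $c^+\equiv1$ and $c^-\equiv\infty$. A state with flux $\nu$ satisfies $\int_\Omega y(T)=\nu(\Sigma)$. So every triple of finite cost satisfies
$$\widetilde J(y,\pi,\mu)=\|y-y_d\|_{2,Q}^2+\int_\Sigma(1-y)^2\Big(\int w^2\,d\pi_X\Big)dX.$$
This vanishes exactly at the stated triple.

With $b=1-\varepsilon$, $0<\varepsilon<1/2$, the same triple costs $\varepsilon^2f_d|\Sigma|$. Its approximations from Theorem 6.2 are eventually admissible for $(P)$. Hence $\inf(P)=0$.

In the relaxed problem of [1], a generalized control acts through a nonnegative measure $\nu$, the weak-star limit of the squares of ordinary controls. The cost of $\nu$ is evaluated at the limit state. The total cost is therefore at least
$$\|y-y_d\|_{2,Q}^2+\int(1-y)^2\,d\nu.$$
The infimum is $0$, since ordinary controls are included. A minimizer would have $y=y_d$, hence $\nu=f_d\,dX$ on $\Sigma$, and would cost at least $f_d|\Sigma|/4>0$. ∎

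In the setting of Proposition 5.1(ii), the prices coincide with $\kappa^\pm$ exactly when $\kappa^+$ is nondecreasing and $\kappa^-$ is nonincreasing on $[a,b]$. This holds, for instance, when the $G_e^\infty$ do not depend on $r$, because **A2** makes the $\Psi_e^\infty$ nondecreasing.

Under the hypotheses of [1], the states of an $L^p$-bounded family of controls are relatively compact in $C(\overline Q)$. One can then choose $a$ and $b$ inactive, and the convergences in Theorems 6.1 and 6.2 become uniform. In that range these two theorems therefore also accommodate a general constraint $g(y)\in Z$.

For $\gamma\le N+1$, our proofs use both bounds in (1.2), through the estimate (3.2). We do not treat unbounded states, nor optimality conditions for solutions with $\mu\ne0$.
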